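\documentclass{article}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}

\title{A Fourth-Root Law for Maximum Likelihood in\\ Time-varying MDPs with Intermittent Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

We study the drift-constrained maximum likelihood estimator with which skip-update algorithms plan in time-varying Markov decision processes (TVMDPs). Regret bounds for these algorithms contain the error of this estimator at the latest observation and leave it unevaluated. We determine its worst-case order, up to logarithms and factors depending on the number of states. Let $v$ be the drift between consecutive observations of a state--action pair. With two states the error is of order $v^{1/3}$, which is optimal. Our main result is that with three or more states it is of order $v^{1/4}$. More precisely, if all nonzero transition probabilities are at least $\kappa$, the order is $\min\{v^{1/4},v^{1/3}\kappa^{-1/6}\}$. The loss is a persistent lag caused by overfitting a rare transition, and it carries over to dynamic regret. Fitting each successor state separately restores the optimal rate.

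\section{Introduction}

We consider an agent whose dynamics change over time and who observes transitions only occasionally. Old observations describe a system that no longer exists, while recent ones are few. Ornik and Topcu~\cite{OT} proposed to keep all the data and to maximize the likelihood over those sequences of transition kernels that obey a known drift bound. This is a convex program with no window length to tune.

\medskip\noindent
The estimator has been extended to partial observability~\cite{PLMO}. It is also the estimation step in the skip-update algorithm of Musavi and Ornik~\cite{MO} and in its budgeted version~\cite{MPHSO}. Both papers express dynamic regret through the distance between the latest fitted kernel and the true one, and neither bounds that distance. The guarantees in~\cite{OT} concern drift that eventually stops and transitions that eventually become deterministic. This leaves the following question:

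\begin{center}
\emph{Does the most likely model track the present as accurately as the data allow?}
\end{center}

\noindent
There are good reasons to expect that it does. For a distribution that drifts by $v$ per sample, the minimax error at the current time is of order $v^{1/3}$, and it is attained by window methods~\cite{MU,Maz}. For scalar regression, sup-norm bounds for least squares estimators, including Lipschitz-constrained ones, have been obtained by local perturbation arguments~\cite{Sup}. The classical failures of likelihood methods involve very large function classes~\cite{BM} or spikes at the boundary~\cite{WS}. A one-dimensional Lipschitz constraint excludes both.

\paragraph{Our Contribution.}
We show that the answer is yes for two states and no for every larger number of states, and we find the correct rate. We know of no earlier convergence rate for this estimator under continuing drift.

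\medskip\noindent
The failure comes from the requirement that probabilities sum to one. When a rare successor occurs, the likelihood gains by raising its probability beforehand and lowering it afterwards. The mass is borrowed from the other successors. If those are already drifting at the maximal rate, then each loan and each repayment leaves their estimates further behind, and the drift constraint prevents them from catching up. We prove that this lag reaches order $v^{1/4}$ and persists, for every maximizer of the likelihood.

\medskip\noindent
For the matching upper bound, we observe that the estimation error is a circulation in a network. Decomposing it into cycles reduces the error at one time to average errors over windows. Cycle decompositions are a standard tool in the sensitivity analysis of network flows~\cite{GV,Rock}. Here they replace the order comparisons that are available for scalar estimators.

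\medskip\noindent
Section~\ref{sec:prob} describes the setting and the estimators. Section~\ref{sec:main} states and interprets the results. All proofs are in the appendices.

\paragraph{Notation.}
We write $\Delta(\cS)$ for the probability simplex over $\cS$ and $\|p-q\|_{\mathrm{tv}}=\frac12\|p-q\|_1$. Intervals of indices consist of integers. The symbols $C$ and $\lesssim$ involve absolute constants only. For $v,\kappa\ge0$, let
\[
\Psi(v,\kappa):=\min\{v^{1/4},\,v^{1/3}\kappa^{-1/6}\},\qquad \Psi(v,0):=v^{1/4}.
\]

\section{Problem Setting}\label{sec:prob}

We use the model of~\cite{MO}. A TVMDP has a state space $\cS$ of size $d\ge2$, a finite action space $\cA$, a horizon $T$, known rewards $r_t$, and unknown kernels $P_t$. The kernels satisfy
\[
|P_{t+1}(s'\mid s,a)-P_t(s'\mid s,a)|\le\varepsilon_t
\]
for known numbers $\varepsilon_t$. The transition $(s_\tau,a_\tau,s_{\tau+1})$ is observed only if $\tau$ is an update time. Actions and update times may depend on the past in any way.

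\subsection{Estimators}

Fix a pair $(s,a)$. Let $t_1<t_2<\cdots$ be the update times at which it occurs, which we call its \emph{visits}. Define
\[
X_j:=s_{t_j+1},\qquad p_j:=P_{t_j}(\cdot\mid s,a),\qquad v_j:=\sum_{t=t_j}^{t_{j+1}-1}\varepsilon_t .
\]

\subsubsection{Maximum Likelihood-based Estimation}

The estimator of~\cite{OT,MO} maximizes the likelihood of the observed transitions over kernels indexed by the update times, subject to the accumulated drift bounds. The program separates over pairs $(s,a)$. After $n$ visits, the fitted rows at the visits solve
\begin{equation}\label{eq:mle}
\max_{q_1,\dots,q_n\in\Delta(\cS)}\ \sum_{j=1}^n\log q_j(X_j)
\qquad\text{s.t.}\qquad \|q_{j+1}-q_j\|_\infty\le v_j,\quad 1\le j<n .
\end{equation}
Indeed, every feasible point of~\eqref{eq:mle} extends to the other update times, linearly in the accumulated drift between visits and constantly outside them. The program is solved anew for each $n$. Its maximizer need not be unique, and all our statements hold for every maximizer.

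\subsubsection{Coordinatewise Estimation}

We also consider a modification. For each $i\in\cS$, solve the two-outcome version of~\eqref{eq:mle} with data $\one\{X_j=i\}$, and let $\tilde q_n(i)$ be the final fitted probability of $i$. The \emph{coordinatewise estimate} $q_n^{\mathrm{cw}}$ is a point of $\Delta(\cS)$ nearest to $\tilde q_n$ in $\ell_1$. For $d=2$ it equals $q_n$.

\subsection{Tracking and Regret Objectives}

Our object is the \emph{tracking error} $\|q_n-p_n\|_{\mathrm{tv}}$, which lies between $\|q_n-p_n\|_\infty$ and $\frac d2\|q_n-p_n\|_\infty$. It controls the mismatch terms $\hat\varepsilon_{t,i}$ of~\cite{MO}. If $\hat P_t$ is the kernel fitted at update time $t$, and $t_n\le t$ is the latest visit, then
\[
\|P_{t+i}(\cdot\mid s,a)-\hat P_t(\cdot\mid s,a)\|_{\mathrm{tv}}\le\|q_n-p_n\|_{\mathrm{tv}}+d\sum_{u=t_n}^{t+i-1}\varepsilon_u .
\]
The dynamic regret $\mathcal{DR}(T)$ is the optimal expected total reward, with known kernels and full observation, minus that of the agent, maximized over the initial state.

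\section{Error Analysis}\label{sec:main}

The rate depends on how rare a possible transition can be.

\begin{definition}[Probability floor]
A TVMDP has floor $\kappa\in[0,1]$ if each entry $P_t(s'\mid s,a)$ is either zero for all $t$ or at least $\kappa$ for all $t$. Every TVMDP has floor $0$.
\end{definition}

\noindent
For $\delta\in(0,1)$ and $1\le w\le n$, define
\[
L:=\log\frac{2d|\cA|T}{\delta},\qquad
V_n(w):=\sum_{j=n-w+1}^{n-1}v_j,\qquad
\bar v_n(w):=\max_{w\le W\le n}\frac{V_n(W)}{W}.
\]
Our upper bound holds for every policy, update schedule and drift sequence.

\begin{theorem}\label{th:upper}
Suppose the TVMDP has floor $\kappa$. With probability at least $1-\delta$, for every pair $(s,a)$ and all $1\le w\le n$,
\[
\|q_n-p_n\|_\infty\le 2V_n(w)+C\sqrt d\left(\sqrt{\frac Lw}+\log(2n)\,\Psi\big(L\bar v_n(w),\kappa\big)\right).
\]
In particular, if $v_j\le v$ for all $j$, where $0<v\le1/L$, and $n\ge(L/v^2)^{1/3}$, then
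\[
\|q_n-p_n\|_\infty\lesssim\sqrt d\,\log(2n)\,\Psi(Lv,\kappa).
\]
\end{theorem}

\noindent
The term $\Psi$ is attained on the following instance.

\begin{assumption}[A ramp with one rare successor]\label{ass:ramp}
Let $d\ge3$, $\varepsilon_t\equiv\varepsilon>0$, $T\le1/(4d\varepsilon)$ and $\kappa\le1/(4d)$. There are $\lfloor(d-1)/2\rfloor$ states with sign $\varsigma_i=1$ and equally many with sign $\varsigma_i=-1$; we call these states \emph{common}. There is one rare state $\star$ and, if $d$ is even, one further state $\circ$. The row of $(s,a)$ is
\[
P_t(i\mid s,a)=\frac{1-\kappa}{2\lfloor(d-1)/2\rfloor}+\varsigma_i\varepsilon t\quad(i\text{ common}),\qquad
P_t(\star\mid s,a)=\kappa,\qquad P_t(\circ\mid s,a)=0 .
\]
Consecutive visits are at least $D\ge1$ steps apart. If $d$ is even, they are also at most $2D$ steps apart. We put $v:=\varepsilon D$.
\end{assumption}

\noindent
For odd $d$ and updates every $D$ steps, the condition on visits holds under every policy. For even $d$ it holds, for example, if another action returns the system to $s$ before each update.

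\begin{theorem}\label{th:lower}
There are an absolute constant $C_0$ and constants $c_d>0$, depending only on $d$, with the following property. Suppose Assumption~\ref{ass:ramp} holds and $\kappa\ge C_0\sqrt v$. Then, with probability at least $1-3dv^{-2}\exp(-c_d/\sqrt\kappa)$, at every visit $n\ge40\kappa^{-1/6}v^{-2/3}$,
\[
\max_{i\ \mathrm{common}}\ \varsigma_i\big(p_n(i)-q_n(i)\big)\ \ge\ c_d\,v^{1/3}\kappa^{-1/6}.
\]
For $\kappa=C_0\sqrt v$, the right side is a constant multiple of $v^{1/4}$.
\end{theorem}

\noindent
The term $\Psi$ disappears when the coordinates are fitted separately.

\begin{theorem}\label{th:cw}
For every TVMDP, with probability at least $1-\delta$, for every pair $(s,a)$ and every $n$,
\[
\|q_n^{\mathrm{cw}}-p_n\|_{\mathrm{tv}}\le d\min_{1\le w\le n}\Big\{2V_n(w)+C\sqrt{L/w}\Big\}.
\]
\end{theorem}

\noindent
To compare the estimators in closed loop, consider the skip-update agent with planning horizon two and no uncertainty bonus. At the times $0,D,2D,\dots$ it plans from the observed state, using the estimate available after the preceding update. It then holds the first planned action for $D$ steps.

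\begin{corollary}\label{cor:regret}
There is an absolute constant $c>0$ such that the following holds whenever $v=\varepsilon D$ is sufficiently small. There is a TVMDP with three states, two actions, rewards in $[-2,1]$, drift $\varepsilon$ and horizon $T\in[\frac1{24\varepsilon},\frac1{12\varepsilon}]$, in which the kernel of one action is given to the agent, such that
\begin{align*}
\mathcal{DR}(T)&\ge c\,T v^{1/4}&&\text{with the maximum likelihood estimate},\\
\mathcal{DR}(T)&\lesssim T v^{1/2}\log T&&\text{with the coordinatewise estimate}.
\end{align*}
\end{corollary}

\noindent
We interpret these results for regular visits, $v_j\equiv v$, ignoring logarithms and factors that depend on $d$.
\begin{itemize}
\item \textbf{The optimal rate.}
No estimator improves on $v^{1/3}$ in the worst case; see also~\cite{MU}. Indeed, compare a fair coin with one whose bias grows by $v$ at each of the last $w=\lfloor v^{-2/3}/2\rfloor$ visits. The Kullback--Leibler divergence is at most $4w^3v^2\le\frac12$, and the final biases differ by $wv$. By Theorem~\ref{th:cw}, this rate is attained by the coordinatewise estimate for all $d$, and by maximum likelihood for $d=2$.

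\item \textbf{The rate of maximum likelihood.}
For $d\ge3$ and any floor $\kappa\le1/(4d)$, the worst-case tracking error is $\Psi(v,\kappa)$. Theorem~\ref{th:upper} gives the upper bound. Theorem~\ref{th:lower}, applied with $\max\{\kappa,C_0\sqrt v\}$, gives the lower bound unless $\kappa$ is at least of order $\log^{-2}(1/v)$. In that case the bound $v^{1/3}$ already matches. Thus, to guarantee accuracy $\alpha$ with no floor, maximum likelihood needs a visit every $\alpha^4/\varepsilon$ steps, whereas a visit every $\alpha^3/\varepsilon$ steps suffices for the coordinatewise estimate.

\item \textbf{The effect on control.}
In Corollary~\ref{cor:regret}, any two rows of the kernel overlap by at least $1/12$, and the optimal action does not depend on the state. The misjudged action is sampled at almost every update. The regret is therefore due to the estimator, and not to slow mixing, stale states or lack of data.

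\item \textbf{Scope.}
The lower bound uses dynamics that attain the drift bound. We do not claim that Theorem~\ref{th:upper} is sharp in $d$, in its logarithms, or for every irregular schedule.
\end{itemize}

\appendix

\section{Helper Lemmas}

Given the history up to and including the action at time $t_j$, the variable $X_j$ has law $p_j$. After the last visit, we continue the sequence with fictitious independent draws from $P_{T-1}(\cdot\mid s,a)$. Martingale inequalities then apply to any fixed interval of indices. Put $\xi_j(i):=\one\{X_j=i\}-p_j(i)$.

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-\delta$, for all pairs $(s,a)$, states $i$ and intervals $I\subseteq[1,T]$,
\[
\Big|\sum_{j\in I}\xi_j(i)\Big|\lesssim\Big(L\sum_{j\in I}p_j(i)\Big)^{1/2}+L .
\]
\end{lemma}

\begin{proof}
Consider a martingale with increments bounded by one. By Freedman's inequality~\cite{Fr}, the probability that it exceeds $x$ in absolute value while its predictable variance is at most $y$ is at most $2\exp(-x^2/(2y+2x))$. Here the predictable variance is at most $\sum_Ip_j(i)$. Take a union bound over $(s,a,i,I)$ and over the powers of two $y\in[1,2T]$.
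\end{proof}

\noindent
Let $q$ be feasible for~\eqref{eq:mle} and let $h_j:=q_j-p_j$. Call an array $g=(g_j(i))$ a \emph{part} of $h$ if
\begin{enumerate}
\item $\sum_ig_j(i)=0$ for every $j$;
\item each $g_j(i)$ lies between $0$ and $h_j(i)$;
\item each $g_{j+1}(i)-g_j(i)$ lies between $0$ and $h_{j+1}(i)-h_j(i)$.
\end{enumerate}
The entries and increments of $q-g$ then lie between those of $q$ and $p$. Hence $q-g$ is feasible. Also, $|g_{j+1}(i)-g_j(i)|\le2v_j$.

\begin{lemma}[Localization]\label{lem:loc}
Fix $i\in\cS$ and $w\le n$. For each integer $l\ge0$ with $2^lw\le n$, put $W_l:=\min\{n,2^{l+1}w\}$. There are numbers $\rho_l\ge0$ and parts $g^l$ of $h$ such that
\[
|h_n(i)|\le2V_n(w)+\sum_l\rho_l ,
\]
$g^l$ vanishes outside the last $W_l$ indices, and $\|g^l_j\|_1\ge2\rho_l$ at each of the last $2^lw$ indices.
\end{lemma}

\begin{proof}
Form a directed multigraph with hubs $0,\dots,n$ and vertices $(k,i')$, for $0<k<n$ and $i'\in\cS$. Identify every $(0,i')$ with hub $0$ and every $(n,i')$ with hub $n$. Introduce the following arcs and signed flows:
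\begin{align*}
(j-1,i')&\to(j,i')&&\text{with flow }h_j(i'),&&1\le j\le n,\\
k&\to(k,i')&&\text{with flow }h_{k+1}(i')-h_k(i'),&&0<k<n.
\end{align*}
Arcs of the first kind have \emph{level} $j$. Flow is conserved at $(k,i')$ by construction, and at the hubs because $\sum_{i'}h_j(i')=0$.

Every circulation is a positive combination $\sum_c\omega_c\chi^c$ of unit flows around simple cycles, each of which agrees in sign with the circulation on every arc it uses~\cite{Rock}. To see this, orient the arcs along the flow, find a directed cycle, subtract its smallest flow, and repeat. Any subsum is again a circulation, and its values on the level arcs form a part of $h$. Property~1 holds because the arcs of one level form a cut. Properties~2 and~3 follow from the agreement of signs and from conservation at $(k,i')$.

The cycles through the arc that carries $h_n(i)$ have total weight $|h_n(i)|$. Since each level is a cut, the levels used by such a cycle form a final segment of $[1,n]$. Call its length the \emph{depth} of the cycle. Those of depth less than $w$ sum to a part $g$ with $g_{n-w+1}=0$, so their total weight is $|g_n(i)|\le2V_n(w)$. Let $g^l$ be the sum, and $\rho_l$ the total weight, of those with depth in $[2^lw,2^{l+1}w)$. Each of them uses at least two arcs at each of the last $2^lw$ levels, and no cancellation occurs.
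\end{proof}

\section{Proof of Theorem~\ref{th:upper}}

For a part $g$ of $h$, define its energy, with $0/0=0$, by
\[
\cE(g):=\sum_{j,i}\frac{g_j(i)^2}{p_j(i)+q_j(i)} .
\]

\begin{lemma}\label{lem:energy}
On the event of Lemma~\ref{lem:conc}, if $q$ maximizes~\eqref{eq:mle} and $g$ is a part of $h$ supported on the last $W$ indices, then
\[
\cE(g)\lesssim d\Big(L+W\,\Psi\big(LV_n(W)/W,\kappa\big)^2\Big).
\]
\end{lemma}

\noindent
We first deduce the theorem. By Cauchy--Schwarz, index $j$ contributes at least $\|g_j\|_1^2/2$ to the energy. The parts in Lemma~\ref{lem:loc} therefore satisfy $\cE(g^l)\ge W_l\rho_l^2$, and Lemma~\ref{lem:energy} gives
\[
\rho_l\lesssim\sqrt d\Big(\sqrt{L/(2^lw)}+\Psi\big(L\bar v_n(w),\kappa\big)\Big).
\]
Summing over the at most $\log_2(2n)$ values of $l$ proves the first claim. For the second, take $w=\lceil(L/v^2)^{1/3}\rceil$ and use $(Lv)^{1/3}\le\Psi(Lv,\kappa)$.

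\begin{proof}[Proof of Lemma~\ref{lem:energy}]
We begin with a variant of the basic inequality for likelihood over convex classes~\cite{vdG}. Since $q-g$ is feasible, optimality gives $\sum_jg_j(X_j)/q_j(X_j)\ge0$. Define $f:=g/(p+q)$ entrywise, so that $|f|\le1$. Wherever $q>0$,
\[
2f-\frac gq=\frac{gh}{q(p+q)}\ge0 .
\]
Hence $\sum_jf_j(X_j)\ge0$. Using $\sum_ig_j(i)=0$ and $gh\ge g^2$, we also have
\[
\sum_{j,i}p_j(i)f_j(i)=-\frac12\sum_{j,i}\frac{g_j(i)h_j(i)}{p_j(i)+q_j(i)}\le-\frac12\cE(g).
\]
Subtracting, we obtain
\begin{equation}\label{eq:basic}
\cE(g)\le2\sum_{j,i}f_j(i)\xi_j(i).
\end{equation}

Fix $i$ and drop it from the notation. Let $B$ be an interval of $m$ indices whose internal drift bounds $v_j$ sum to at most $u>0$. Let $\cE_B:=\sum_Bf_j^2(p_j+q_j)$. We claim that
\begin{equation}\label{eq:block}
\sum_{j\in B}f_j\xi_j\le\tfrac14\cE_B+C\Big(L+\frac{mu^2}{\max\{u,\kappa\}}\Big).
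\end{equation}
If this entry of the kernel is identically zero, the left side vanishes almost surely. Otherwise $\mu:=\min_B(p_j+q_j)\ge\kappa$, and $p_j+q_j\le\mu+2u$ on $B$.

Suppose $\mu\le u$. Then $\kappa\le u$ and $p_j\le3u$. Lemma~\ref{lem:conc} gives
\[
\sum_Bf_j\xi_j\le\sum_B|\xi_j|\le\sum_B\xi_j+2\sum_Bp_j\lesssim mu+L,
\]
which proves~\eqref{eq:block}.

Suppose $\mu>u$. Then $p_j\le3\mu$. Both $g$ and $p+q$ have increments at most $2v_j$ in absolute value, so $|f_{j+1}-f_j|\le4v_j/\mu$. Put $\varphi:=\min_B|f_j|$. Summation by parts and Lemma~\ref{lem:conc} give
\[
\sum_Bf_j\xi_j\lesssim\Big(\varphi+\frac u\mu\Big)\big(\sqrt{m\mu L}+L\big)\lesssim\sqrt{\cE_BL}+\frac{mu^2}{\mu}+L ,
\]
where we used $\cE_B\ge m\mu\varphi^2$. Since $\mu\ge\max\{u,\kappa\}$, this proves~\eqref{eq:block}.

Write $V:=V_n(W)$. Group the last $W$ indices by the integer part of their accumulated drift divided by $u$. This produces at most $1+V/u$ intervals to which~\eqref{eq:block} applies. Sum over these intervals and over $i$, and use~\eqref{eq:basic}:
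\[
\cE(g)\lesssim d\Big(L+\frac{LV}u+\frac{Wu^2}{\max\{u,\kappa\}}\Big).
\]
The choices $u=(LV/W)^{1/2}$ and, if $\kappa>0$, $u=(\kappa LV/W)^{1/3}$ give the two terms of $\Psi^2$. If $V=0$, let $u\to0$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}

We suppose that the final lag is small. We show that the mass assigned to the remaining states must then have small total variation, and that fitting the rare state forces this variation to be large.

\paragraph{Scales.}
Common states have $p_j(i)\ge1/(4d)$, and there are at most $1/v$ visits. Define
\[
m:=\lceil\kappa^{1/3}v^{-2/3}\rceil,\quad K:=\lceil\kappa^{-1/2}\rceil,\quad w:=5mK,\quad
\sigma:=\sqrt{\kappa/m},\quad \theta:=1/\sigma,\quad R:=K\sigma .
\]
Each ceiling is at most twice its argument. Thus $2w\le40\kappa^{-1/6}v^{-2/3}$, and
\begin{equation}\label{eq:scales}
\frac{v^{1/3}\kappa^{-1/6}}{\sqrt2}\le R\le2,\qquad Rw\le20\theta,\qquad R^2w\ge5K,\qquad mv\ge\sigma,\qquad \kappa\theta=m\sigma=\sqrt{m\kappa}.
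\end{equation}
Moreover, $m\kappa\ge C_0^{4/3}$ and $mv/\kappa\le2C_0^{-2/3}$. For $C_0$ large enough, these give
\begin{equation}\label{eq:scales2}
\theta\le m/4,\qquad 4\theta v\le\sigma/2 .
\end{equation}

\paragraph{The good event.}
The indicators $\one\{X_j=\star\}$ are independent Bernoulli$(\kappa)$ variables, since their conditional mean is constant. Split a block of $5m$ consecutive indices into consecutive intervals $B_1,\dots,B_5$ of length $m$. Call the block a \emph{burst} if
\begin{itemize}
\item $\sum_{B_2}\xi_j(\star)\ge100m\sigma$, and
\item within each of $B_1,B_3,B_4,B_5$, all initial partial sums of $\xi_j(\star)$ are at most $2m\sigma$ in absolute value.
\end{itemize}
By Kolmogorov's maximal inequality, each of the last four conditions has probability at least $3/4$. The first asks for an upward deviation of at most $100\sqrt2$ standard deviations. The Berry--Esseen error for this sum is $O((m\kappa)^{-1/2})$. Hence, for a sufficiently large absolute $C_0$, a block is a burst with probability at least an absolute constant $c_1\in(0,1)$.

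Set $\gamma:=10^{-5}c_1/d^2$. For a common state $i$, let $Y_i(I):=\sum_{j\in I}\one\{X_j=i\}/p_j(i)$. Consider the following two conditions on the indices up to $1/v$.
\begin{enumerate}
\item[(E1)] For every interval $I$ and common state $i$, $\big|Y_i(I)-|I|\big|\le\gamma R\max\{|I|,w\}$.
\item[(E2)] For every $n\ge2w$, at least $c_1K/2$ of the $K$ blocks partitioning $(n-w,n]$ are bursts.
\end{enumerate}
By the Azuma--Hoeffding inequality, one of them fails with probability at most
\[
2dv^{-2}\exp\Big(-\frac{\gamma^2R^2w}{8d^2}\Big)+v^{-1}\exp\Big(-\frac{c_1^2K}2\Big)\le3dv^{-2}\exp(-c_d/\sqrt\kappa).
\]
Assume that both hold. The rest of the proof is deterministic.

Fix $n\ge2w$ and a maximizer $q$. For common $i$, define the lag
\[
b_j(i):=\varsigma_i\big(p_j(i)-q_j(i)\big).
\]
It is nondecreasing in $j$, because $p_{j+1}(i)-p_j(i)=\varsigma_iv_j$. By~\eqref{eq:scales}, it suffices to derive a contradiction from the hypothesis
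\begin{equation}\label{eq:hyp}
b_n(i)\le\gamma R\qquad\text{for all common }i .
\end{equation}

\paragraph{Optimality conditions.}
The constraints in~\eqref{eq:mle} are linear and the objective is smooth near $q$. So there are multipliers $\lambda_j$, $\nu_j(i)\ge0$ and $\mu_k(i)$, with $\mu_0=\mu_n=0$, such that
\[
\frac{\one\{X_j=i\}}{q_j(i)}+\nu_j(i)-\lambda_j=\mu_{j-1}(i)-\mu_j(i),\qquad \nu_j(i)q_j(i)=0 .
\]
The fraction is read as zero when $X_j\ne i$. The increment $q_{k+1}(i)-q_k(i)$ equals $v_k$ if $\mu_k(i)>0$, and equals $-v_k$ if $\mu_k(i)<0$. Define
\[
U_k(i):=\sum_{j=k+1}^n\Big(\frac{\one\{X_j=i\}}{q_j(i)}+\nu_j(i)-1\Big),\qquad M_k:=\sum_{j=k+1}^n(\lambda_j-1).
\]
Then $\mu_k(i)=U_k(i)-M_k$. In particular, $U_n(i)=0$, and $U_0(i)$ does not depend on $i$.

\paragraph{Step 1: the common states.}
Put $n':=\lceil n/2\rceil$ and $\theta_k:=\theta\max\{1,(n-k)/w\}$. Note that $w\le n'\le n-w$. We claim that every common state satisfies
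\begin{equation}\label{eq:common}
|b_j(i)|\le300d\gamma R\quad(n'\le j\le n),\qquad |U_k(i)|\le\theta_k\quad(0\le k\le n).
\end{equation}
Let $F_i(I)$ be $\varsigma_i$ times the sum over $j\in I$ of the terms that define $U_k(i)$. Then
\[
F_i(I)=\sum_{j\in I:\,X_j=i}\frac{\psi_j}{p_j(i)}+\varsigma_i\big(Y_i(I)-|I|\big)+\varsigma_i\sum_{j\in I}\nu_j(i),
\qquad \psi_j:=\varsigma_i\Big(\frac{p_j(i)}{q_j(i)}-1\Big).
\]
The last term of $F_i(I)$ is nonpositive. This is clear if $\varsigma_i=-1$. If $\varsigma_i=1$, then~\eqref{eq:hyp} gives $q_j(i)>0$, so $\nu_j(i)=0$. For $0\le x\le1/(8d)$, we have
\[
b_j(i)\le x\ \Rightarrow\ \psi_j\le8dx,\qquad
b_j(i)\le-x\ \Rightarrow\ \psi_j\le-\frac x2,\qquad
|b_j(i)|\le x\ \Rightarrow\ |\psi_j|\le8dx .
\]
The first implication, with $x=\gamma R$, and (E1) give
\begin{equation}\label{eq:F}
F_i(I)\le17d\gamma R\max\{|I|,w\}.
\end{equation}
If $i'$ has the opposite sign to $i$, then $U_0(i)=U_0(i')$ yields
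\begin{equation}\label{eq:F2}
F_i([1,n])=-F_{i'}([1,n])\ge-17d\gamma Rn .
\end{equation}
Now take $x=300d\gamma R\le1/(8d)$. Suppose $b_{n'}(i)\le-x$. The second implication then applies on $[1,n']$, where $Y_i([1,n'])\ge n/4$. Using~\eqref{eq:F} on $(n',n]$, we get
\[
F_i([1,n])\le-xn/8+\gamma Rn+17d\gamma Rn<-17d\gamma Rn,
\]
contrary to~\eqref{eq:F2}. With monotonicity of the lag, this proves the first half of~\eqref{eq:common}.

Consequently $\nu_j(i)=0$ for $j\ge n'$. For $k\ge n'$, the third implication and (E1) give
\[
|U_k(i)|\le(16dx+\gamma R)\max\{n-k,w\}.
\]
For $k<n'$, write $F_i((k,n])=F_i([1,n])-F_i([1,k])$. Then~\eqref{eq:F} and~\eqref{eq:F2} give $|U_k(i)|\le34d\gamma Rn\le68d\gamma R(n-k)$. In both cases,
\[
|U_k(i)|\le5000d^2\gamma R\max\{n-k,w\}\le\theta_k,
\]
because $Rw\le20\theta$. This proves~\eqref{eq:common}.

We record two consequences. First, let $z_j:=q_j(\star)+q_j(\circ)$, where $q_j(\circ):=0$ for odd $d$. Then $z_j=\kappa+\sum_i\varsigma_ib_j(i)$. Since the lags are monotone,
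\begin{equation}\label{eq:small}
\sum_{k=n-w+1}^{n-1}|z_{k+1}-z_k|\le301d^2\gamma R<c_1R/4 .
\end{equation}
Second, for $i\in\{\star,\circ\}$ and $0<k<n$,
\begin{equation}\label{eq:rule}
\pm U_k(i)>\theta_k\quad\Longrightarrow\quad q_{k+1}(i)-q_k(i)=\pm v_k .
\end{equation}
Consider the plus sign. If $U_k(i)>M_k$, this is the optimality condition. Otherwise $M_k>\theta_k$, so every common coordinate falls by $v_k$. There are at least two of them, and at most two other coordinates can absorb the mass. Each of those must therefore rise by $v_k$. The minus sign is symmetric.

\paragraph{Step 2: the state $\circ$.}
Let $d$ be even. Since $\circ$ is never observed, $q_j(\circ)>0$ implies $U_j(\circ)=U_{j-1}(\circ)+1$. We claim that $|U_k(\circ)|\le\theta$ for $k\ge n-w$.

If $U_k(\circ)>\theta$, then~\eqref{eq:rule} gives $q_{k+1}(\circ)>0$, and so $U_{k+1}(\circ)>\theta$. Iterating contradicts $U_n(\circ)=0$. If $U_k(\circ)<-\theta_k$, then~\eqref{eq:rule} gives $q_k(\circ)>0$. Hence $U_{k-1}(\circ)<-\theta_k-1\le-\theta_{k-1}$, as $\theta\le w$. Iterating gives $U_0(\circ)<-\theta_0$. This contradicts~\eqref{eq:common}, since $U_0(i)$ does not depend on $i$.

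It follows that $q_j(\circ)$ is positive on at most $2\theta<w$ consecutive indices of $(n-w,n]$. Its increments are at most $2v$ in absolute value, so~\eqref{eq:scales2} gives
\begin{equation}\label{eq:circ}
0\le q_j(\circ)\le4\theta v\le\sigma/2,\qquad n-w<j\le n .
\end{equation}

\paragraph{Step 3: the rare state.}
Write $y_j:=q_j(\star)$. Let $B$ be one of the bursts in (E2), and let $B^+$ be $B$ together with the following index, if that index is at most $n$. We claim that
\begin{equation}\label{eq:osc}
\max_{B^+}y-\min_{B^+}y\ge\sigma .
\end{equation}
Suppose that $U_k(\star)>\theta$ throughout $B_1$, or $U_k(\star)<-\theta$ throughout $B_3$, or $U_k(\star)>\theta$ throughout $B_5$. The last case excludes $n\in B_5$. By~\eqref{eq:rule}, $y$ then moves by at least $mv\ge\sigma$, as claimed.

Otherwise, choose $k_1\in B_1$, $k_2\in B_3$ and $k_3\in B_5$ with
\[
U_{k_1}(\star)\le\theta,\qquad U_{k_2}(\star)\ge-\theta,\qquad U_{k_3}(\star)\le\theta .
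\]
The intervals $I=(k_1,k_2]$ and $J=(k_2,k_3]$ have lengths in $[m,3m]$. Let $N(I)$ and $N(J)$ count the occurrences of $\star$ in them. Since $B$ is a burst,
\[
N(I)\ge\kappa|I|+94m\sigma,\qquad N(J)\le\kappa|J|+8m\sigma .
\]
From $U_{k_1}(\star)-U_{k_2}(\star)\le2\theta$ and $\nu\ge0$, together with $\kappa\theta=m\sigma$ and $\theta\le m/4$, we obtain
\[
\max_Iy\ge\frac{N(I)}{|I|+2\theta}\ge\kappa+\frac{92m\sigma}{4m}=\kappa+23\sigma .
\]
If $y>0$ on $J$, then $\nu_j(\star)=0$ there, and $U_{k_2}(\star)-U_{k_3}(\star)\ge-2\theta$ gives
\[
\min_Jy\le\frac{N(J)}{|J|-2\theta}\le\kappa+\frac{10m\sigma}{m/2}=\kappa+20\sigma .
\]
If $y$ vanishes somewhere on $J$, this bound is trivial. Thus~\eqref{eq:osc} holds.

By~\eqref{eq:circ} and~\eqref{eq:osc}, the terms with $k\in B$ contribute at least $\sigma/2$ to the sum in~\eqref{eq:small}. By (E2), that sum is at least $c_1K\sigma/4=c_1R/4$. This contradicts~\eqref{eq:small} and completes the proof. \qed

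\section{Analysis of the Coordinatewise Estimate}

\begin{proof}[Proof of Theorem~\ref{th:cw}]
We use the level-set perturbation that is standard in scalar shape-constrained estimation. Fix $i$. Write $p_j$ and $q_j$ for the true and fitted probabilities of $i$ in the two-outcome problem, and put $h_j:=q_j-p_j$. Let $\ell_j(u)$ be $\log u$ if $X_j=i$, and $\log(1-u)$ otherwise. Put $x:=C\sqrt{L/w}$.

Suppose $h_n>2V_n(w)+x$. Let $J$ be the longest final segment of $[1,n]$ on which $h_j>x$. Then $|J|\ge w$. Lowering $q$ on $J$ by a small constant preserves feasibility. Indeed, if $k$ is the index preceding $J$, then $q_{k+1}-q_k>p_{k+1}-p_k\ge-v_k$. Optimality gives $\sum_J\ell_j'(q_j)\ge0$, and concavity then gives
\[
\sum_{j\in J}\big(\ell_j(p_j+x)-\ell_j(p_j)\big)\ge x\sum_{j\in J}\ell_j'(q_j)\ge0 .
\]
Define $Z_j:=\exp\frac12\big(\ell_j(p_j+x)-\ell_j(p_j)\big)$ if $p_j+x\le1$, and $Z_j:=0$ otherwise. We have shown that $\prod_JZ_j\ge1$. When $p_j+x\le1$, the conditional mean of $Z_j$ is at most
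\[
\sqrt{p_j(p_j+x)}+\sqrt{(1-p_j)(1-p_j-x)}\le\sqrt{1-x^2}\le\exp(-x^2/2).
\]
For a fixed interval $J$ of length at least $w$, the event $\prod_JZ_j\ge1$ thus has probability at most $\exp(-wx^2/2)$. Negative errors are symmetric. A union bound over $(s,a,i,J,w)$ and the two signs shows that, with probability at least $1-\delta$,
\[
\|\tilde q_n-p_n\|_\infty\le2V_n(w)+C\sqrt{L/w}
\]
for all pairs and all $w\le n$. Finally, projection at most doubles the $\ell_1$ distance to the true row.
\end{proof}

\section{Analysis of Regret}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Let $\cS=\{+,-,\star\}$ and $\cA=\{0,1\}$. Let $T$ be a multiple of $2D$ in the stated range. From every state, action $0$ leads to $-$, and the agent knows this. From every state, action $1$ has the row of Assumption~\ref{ass:ramp}, with $\varsigma_\pm=\pm1$ and $\kappa=C_0\sqrt v$. Write $\pi_t:=P_t(+\mid s,1)$.

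Since $q_n(\star)=\kappa+b_n(+)-b_n(-)\ge0$, the conclusion of Theorem~\ref{th:lower} implies $b_n(+)\ge2\rho$ for small $v$. Here $\rho:=c'v^{1/4}$ for an absolute constant $c'>0$. Define
\[
r_t(s,a):=\one\{s\ne+\}-\phi_t\one\{a=0\},\qquad
\phi_t:=\begin{cases}2,&t<T/2,\\ \pi_t-\rho,&t\ge T/2.\end{cases}
\]
The transitions do not depend on the current state. Therefore action $1$ is optimal for $t<T/2$, and action $0$ is better by exactly $\rho$ for $T/2\le t\le T-2$. At an update time $\tau$, the agent chooses action $1$ if its estimate of $P_\tau(+\mid s_\tau,1)$ is below $\phi_\tau$, and action $0$ if it is above. In particular, it acts optimally before $T/2$. Up to an additive term in $[0,1]$ from the last step, its regret from any initial state is
\[
\rho\,\mathbb E\,\#\{t\in[T/2,T-2]:a_t=1\}.
\]

\emph{Maximum likelihood.}
There are at least $1/(48v)$ updates before $T/2$. The states at these updates, after the first, are independent, and each equals $+$, and likewise $-$, with probability at least $1/12$. With probability tending to one as $v\to0$, both $(+,1)$ and $(-,1)$ therefore receive at least $40v^{-3/4}$ visits before $T/2$ and satisfy the conclusion of Theorem~\ref{th:lower}. The lag cannot decrease between visits, because $\pi_t$ rises at the maximal rate. Hence, at every later update with $s_\tau\ne\star$, the estimate is at most $\pi_\tau-2\rho<\phi_\tau$, and the agent chooses action $1$. Since $s_\tau=\star$ has probability at most $\kappa$, we obtain $\mathcal{DR}(T)\ge\rho T/4$ for small $v$.

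\emph{Coordinatewise estimate.}
The agent uses $q_n^{\mathrm{cw}}$ from the latest visit. Apply Theorem~\ref{th:cw} with $\delta=1/T$. Divide $[T/2,T)$ into $O(1/\rho)$ intervals, each with total drift at most $\rho/14$. Once $(s,1)$ has been visited $w$ times within an interval, the error in its estimate of $\pi_\tau$ is at most
\[
3\big(\rho/7+C\sqrt{L/w}\big)+\rho/14
\]
for the rest of that interval. This is less than $\rho$ for some $w\lesssim L/\rho^2$, and then action $1$ is not chosen at $s$ again in the interval. Thus action $1$ is chosen at $O(L/\rho^3)$ updates after $T/2$, each costing at most $\rho D$. Since $D\le24vT$,
\[
\mathcal{DR}(T)\lesssim DL/\rho^2+1\lesssim Tv^{1/2}\log T. \qedhere
\]
\end{proof}

\end{document}
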